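# Identifying Mixtures of $k$ Plackett-Luce Models from Structured Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Xia (2019) showed that top-$l_1$ and $l_2$-way orders cannot identify a mixture of $k$ Plackett-Luce models when $l_1+l_2\le 2k-1$. Matching positive results were known only for two components. We prove that their bound is tight for every $k$. Over $m$ alternatives, the mixture is identifiable if and only if $m\ge 2k$ and $l_1+l_2\ge 2k$, with the possible exception of the single pair $(l_1,l_2)=(k-1,k+1)$. In particular, linear orders identify the mixture exactly when $m\ge2k$, which proves a conjecture of Zhao, Piech and Xia (2016). Choice data behave differently: for $k\ge 6$, the choice probabilities of all subsets fail to identify the mixture, however large $m$ is.

## 1 Introduction

A festival screens twenty films for an audience made up of three groups with different tastes. Some viewers list their three favorite films in order. Others rank three films picked by the organizers. No ballot reveals the group of its author. Given enough ballots, can the festival recover the sizes and tastes of the groups?

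A standard model for such data is the mixture of $k$ Plackett-Luce models, $k$-PL. Its fitted components can be read as groups only if the model is *identifiable*, meaning that the distribution of the data determines them. Zhao, Piech and Xia [2] proved that linear orders over $m\le 2k-1$ alternatives do not identify $k$-PL, and conjectured that $2k$ alternatives suffice. Zhao and Xia [1] extended the obstruction to partial orders. Both papers left identifiability open for $k\ge3$. This leads to our question.

*How long must partial orders be to identify a mixture of $k$ Plackett-Luce models?*

### 1.1 Our Contributions

**Theoretical Contributions.** For $m\ge 2k$, each of top-$(2k-1)$ orders, $2k$-way orders and linear orders identifies $k$-PL (Theorem 1). Our main result, Theorem 2, shows that the lengths of the two kinds of partial orders add up: $l_1+l_2\ge2k$ suffices. So the festival can recover its groups. No genericity or separation is assumed. We do not settle the pair $(l_1,l_2)=(k-1,k+1)$, although increasing either length by one is enough there. We also show that the identifiability of $2$-PL from choice data [1] has no analogue for $k\ge6$ (Theorem 3).

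**Algorithmic Contributions.** It follows that the generalized method of moments is consistent for arbitrary $k$ (Theorem 4).

### 1.2 Related Work and Discussions

**Theoretical results.** The closest works are [1, 2]. *Generic* identifiability, which ignores a null set of parameters, is known for linear orders when $m\ge6$ and $k\le\lfloor (m-2)/2\rfloor!$ [2]. Mixtures of two components under choice data are studied in [3, 4, 5], and [6] is a recent survey. Li et al. [7] state an identifiability result for top-$l$ orders under a distinctness assumption on the scores. Our theorems cover all parameters.

Theorem 3 of [1] asserts that identifiability from linear orders over $m'$ alternatives carries over to partial orders with $l_1+l_2\ge m'$. Its proof recovers the probabilities of linear orders linearly from those of partial orders when $l_1+l_2=m$, which is not possible. For $m=4$ and $l_1=l_2=2$, the latter span at most $18$ dimensions. The $24$ former are linearly independent, since a Plackett-Luce distribution can approach any point mass. We therefore do not use that theorem.

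**Techniques.** Products of affine functions are a familiar tool for mixtures of product distributions [8]. Our rank bound is modeled on the fact that at most $2d+1$ points in the plane impose independent conditions on curves of degree $d$ unless $d+2$ of them are collinear [9]. Lemma 5 is a case of Kronecker's normal form for pencils, and is close to the Vosper theorem for codes of Mirandola and Zémor [10]. Splitting off a level set, as in Appendix B, is the Horace method [11].

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge2$ alternatives. A *point* over a set $C$ of alternatives is a positive vector $(\theta_i)_{i\in C}$, taken up to scaling. A set used as a subscript denotes a sum, as in $\theta_S=\sum_{i\in S}\theta_i$. Angle brackets denote linear span.

**Definition 1 (Plackett-Luce model).** At a point $\theta$, the order $i_1\succ\dots\succ i_m$ has probability $\prod_{p}\theta_{i_p}/(\theta_{i_p}+\dots+\theta_{i_m})$.

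Equivalently, the alternatives are sorted by independent exponential arrival times with rates $\theta_i$. So the order induced on a subset is again Plackett-Luce. A *top-$l$* order reveals the first $l$ positions. An *$l$-way* order reveals the order on a given set of size $l$. A *choice* reveals the best element of a given set.

**Definition 2 ($k$-PL-$\Phi$ [1]).** Let $\Phi$ be a set of such structures. A point is drawn from a mixing distribution with at most $k$ atoms, and a linear order is drawn at that point. Independently, a structure is drawn from a distribution $\vec\phi$ with full support on $\Phi$. We observe the structure and the resulting partial order.

The model is *identifiable* if the distribution of an observation determines the mixing distribution. This convention disregards label switching. The data always determine $\vec\phi$, so we may condition on the structure.

Let $\Phi_{l_1,l_2}$ consist of top-$l_1$ and all $l_2$-way structures, where $0\le l_1<m$ and $1\le l_2\le m$. The values $l_1=0$ and $l_2=1$ mean that the corresponding kind is absent. We use the following known result.

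**Fact ([2, Theorem 1], [1, Theorem 1]).** *If $m\le 2k-1$ or $l_1+l_2\le2k-1$, then $k$-PL-$\Phi_{l_1,l_2}$ is not identifiable.*

## 3 Spaces of Marginal Probabilities

We view probabilities as functions of the point. For $0\le d<|C|$, define three spaces.

- $V(S)$ is spanned by the probabilities of the linear orders on $S$.
- $T_d(C)$ is spanned by the probabilities of the top-$d$ orders on $C$.
- $R_d(C,*)$ is the sum of $V(S)$ over all $S\subseteq C$ of size $d+1$ that contain a fixed *root* $*$.

*Merging* $B\subseteq S$ replaces $B$ by one alternative of weight $\theta_B$, giving a set $S/B$. The product of two spaces is the span of the products of their elements.

**Lemma 1.** *For $i\in C$, $d\ge 1$ and $\emptyset\ne B\subseteq S$,*
$$\langle1,\theta_i/\theta_C\rangle\, T_{d-1}(C\setminus i)\subseteq T_d(C),\qquad V(B)\,V(S/B)\subseteq V(S).$$

*Proof.* The top-$d$ order on $C$ determines the top-$(d-1)$ order on $C\setminus i$. Multiplying the probability of the latter by $\theta_i/\theta_C$ gives the probability of a top-$d$ order starting with $i$.

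For the second inclusion, the first arrival time in $B$ is exponential with rate $\theta_B$. By memorylessness it is independent of the order on $B$. So the orders on $B$ and $S/B$ are independent, and the order on $S$ determines both. ∎

Points are *independent* for a space of functions if the space can take arbitrary values on them.

**Lemma 2.** *Any set of at most $d+1$ points is independent for $T_d(C)$ and for $R_d(C,*)$.*

*Proof.* Given a point $x$ and at most $d$ other points, we need a function that vanishes on the others but not at $x$. If there are no others, take $1$.

For $T_d(C)$ we induct on $d$. If $|C|=2$, an affine function of $\theta_i/\theta_C$ works. Let $|C|\ge3$, and call $i$ *blocked* if another point agrees with $x$, up to scaling, on $C\setminus i$. Each point blocks at most one alternative, so some alternative is unblocked. A blocking point differs from $x$ in every coordinate $\theta_i/\theta_C$. Hence, whether or not anything is blocked, there are an unblocked $i$ and a point $x'$ that differs from $x$ in $\theta_i/\theta_C$.

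Take an affine function of this coordinate that vanishes at $x'$ but not at $x$. Since $i$ is unblocked, induction gives a function in $T_{d-1}(C\setminus i)$ that handles the remaining points. Multiply the two using Lemma 1.

For $R_d(C,*)$, choose for each other point an $i$ such that it differs from $x$ in $\theta_i/\theta_*$. Extend these alternatives and the root to a set $S$ of size $d+1$, and apply the first part to $V(S)=T_d(S)$. ∎

**Frames.** Let $X$ be a set of $n$ points over $C$, with fixed representatives. Let $v_i\in\mathbb R^X$ be the $i$-th coordinate function, and put
$$U=\langle v_i:i\in C\rangle,\qquad \rho=\dim U,\qquad\kappa=|C|-\rho .$$
We call $\rho$ the *rank*. A *frame of depth $d$* on $X$ is of one of two kinds. In both, $z_i=v_i/w$.

| | $F$ | $w$ | move $i$ | multiplier $y_i$ |
|---|---|---|---|---|
| top frame | $T_d(C)$ restricted to $X$ | $v_C$ | delete $i$ | $z_i$ |
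| rooted frame | $R_d(C,*)$ restricted to $X$ | $v_*$ | merge $i\ne *$ into the root | $z_i/(1+z_i)$ |

Put $h=\dim F$, $K=F^\perp\subseteq\mathbb R^X$ and $e=\dim K=n-h$. We say that $K$ has *full support* if its elements have no common zero. The *gain* of $y\in\mathbb R^X$ is $\dim(K+yK)-e$.

Move $i$ gives a frame of depth $d-1$ on the image of $X$. Let $F_i$ be its space, pulled back to $X$. By Lemma 1,
$$\langle1,y_i\rangle F_i\subseteq F,\qquad K+y_iK\subseteq F_i^\perp,\qquad \dim F_i\le h-\operatorname{gain}(y_i).\tag{1}$$

A move, or its alternative, is *safe* if it preserves $U$. A safe move is injective on $X$ and lowers $\kappa$ by one. Let $\Lambda=\{\lambda:\sum\lambda_iv_i=0\}$, which has dimension $\kappa$. Define $\epsilon_i\in\Lambda^*$ as $\lambda_i$ in a top frame and as $\lambda_i-\lambda_*$ in a rooted frame. The relations that survive move $i$ form $\ker\epsilon_i$. So several moves together preserve $U$ exactly when their $\epsilon_i$ are linearly independent. The $\epsilon_i$ span $\Lambda^*$, because $v_C\ne0$. Moreover:

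**(S)** *If $w$ is in the span of the safe $v_i$, then every move is safe.*

Indeed, the resulting relation would have $\epsilon_j=\pm1$ for any unsafe $j$. In particular, if $\kappa\ge1$ and $\rho\ge2$, then some safe move has a nonconstant multiplier.

**Lemma 3.** *A top frame with $d\ge1$, $K\ne0$ and $n\le|C|$ satisfies $n\ge\rho+d$.*

*Proof.* The linear relations among the points form a space of dimension $n-\rho$. Passing to a subset, we may thus assume that some $\mu\in K$ vanishes nowhere. Since $U/w\subseteq F$, the vector $\mu/w$ is a relation. This settles $d=1$ and gives $\kappa\ge1$.

For $d\ge2$, take a safe $i$ with $y_i$ nonconstant, and a value $\gamma$ of $y_i$. Then $(y_i-\gamma)\mu$ is a nonzero element of $F_i^\perp$ supported on a proper subset. By induction that subset has $d-1$ independent relations, and $\mu/w$ is one more. ∎

The next bound roughly doubles that of Lemma 2 when the points are not collinear. Its proof is in the appendices.

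**Proposition 1.** *Consider a frame with $d\ge1$, $\rho\ge3$, $e\ge2$ and $|C|>h$, in which $K$ has full support.*

*(a) If it is a top frame, then $h\ge2d+1$.*

*(b) If it is a rooted frame and $\kappa\ge h-d-1$, then $h\ge2d-1$.*

## 4 (Non-)identifiability of $k$-PL-$\Phi$

Suppose that two different mixing distributions give the same data distribution. Their difference $\mu\ne0$ is supported on a set $X$ of $n\le2k$ points and is orthogonal to every observed probability. To prove identifiability we rule out such a $\mu$.

**Theorem 1.** *If $m\ge2k$, then $k$-PL is identifiable from top-$(2k-1)$ orders, from $2k$-way orders, and from linear orders.*

*Proof.* The observed probabilities span a space containing $T_{2k-1}(\mathcal A)$ or $R_{2k-1}(\mathcal A,*)$. By Lemma 2, $\mu=0$. ∎

**Theorem 2.** *Let $(l_1,l_2)\ne(k-1,k+1)$. Then $k$-PL-$\Phi_{l_1,l_2}$ is identifiable if and only if $m\ge2k$ and $l_1+l_2\ge2k$.*

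We first treat collinear points, where both kinds of orders contribute to a single count.

**Lemma 4.** *Let $l_1\ge1$, $l_2\ge2$ and $l_1+l_2=2k\le m$. Any set of at most $2k$ points with $\rho=2$ is independent for the span of the top-$l_1$ and $l_2$-way probabilities.*

*Proof.* Choose coordinates on the plane $U$ in which every $v_i$ has a positive first entry. The *slope* of $S$ is the slope of $v_S$. Call $S$ *useful* if it contains two alternatives of different slopes, and $|S|\le l_2$ or $|S|>m-l_1$. The data determine the choice probabilities of a useful set, and these span $U/v_S$.

In a projective parameter of the line containing the points, $U/v_S$ consists of the rational functions with at most a simple pole at the zero of $v_S$. By partial fractions and polynomial interpolation, it suffices to find $2k-1$ useful sets of distinct slopes.

Number the alternatives by increasing slope, and let the smallest slope occur $r$ times. After a reflection we may assume $r\le m/2$. As their size grows, the prefixes of size greater than $r$ have slopes strictly increasing to that of $\mathcal A$. The suffixes of size greater than $m-r$ have slopes strictly decreasing to it.

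**Case 1: $r\le l_1$.** At least $2k-r$ prefixes are useful. So are the $r-1$ suffixes of sizes $m-r+1,\dots,m-1$.

**Case 2: $r>l_1\ge k$.** The prefixes and suffixes of size greater than $m-l_1$ give $2l_1-1\ge2k-1$ slopes.

**Case 3: $r>l_1$ and $l_1<k$.** Start from $\{1,r+1\}$. Adding $2,\dots,r$ in turn lowers the slope. Adding $r+2,\dots,m$ instead raises it. This gives
$$1+\min(l_2-2,r-1)+\min(l_2-2,m-r-1)$$
useful sets of distinct slopes. The first minimum is at least $l_1$. If the second equals $l_2-2$, the total is at least $2k-1$. Otherwise the total is $m-1$. ∎

*Proof of Theorem 2.* Necessity is the Fact in Section 2. For sufficiency, Theorem 1 covers $l_1\ge2k-1$ and $l_2\ge2k$. In the other cases we shorten the orders so that $l_1+l_2=2k$, $l_1\ge1$, $l_2\ge2$, and either $l_1\ge k$ or $l_2\ge k+2$.

Suppose that $\mu$ exists. Its support $X$ has at least two points, so Lemma 4 gives $\rho\ge3$. Lemma 3 gives $\kappa=m-\rho\ge l_1$.

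If $l_1\ge k$, take the top frame of depth $l_1$ on $X$. Otherwise take a rooted frame of depth $l_2-1$, with any root. Make a safe move with a nonconstant multiplier $y$. In the new frame, $K$ contains $\mu$ and $y\mu$. So it has full support, $e\ge2$, and $h\le2k-2<m-1=|C|$.

In the top case the new depth is $d=l_1-1\ge k-1\ge 1$. Thus $h\le2d$, contradicting Proposition 1(a).

In the rooted case $d=l_2-2\ge k$, so $h\le2d-2$. Also $h-d-1\le l_1-1\le\kappa$ in the new frame. This contradicts Proposition 1(b). ∎

One cannot replace $l_2$-way orders by choices.

**Theorem 3.** *Let $k\ge6$ and $m\ge3$. Then $k$-PL is not identifiable from top-$2$ orders together with choices from all subsets of $\mathcal A$.*

*Proof.* We use a switching configuration of the kind found in discrete tomography. Consider points $(a,b,1,\dots,1)$. Let the first mixture be uniform on
$$(a,b)\in\{(1,3),(3,1),(2,3),(3,2),(2,4),(4,2)\}.$$
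Let the second give mass $1/3$ to each of $(2,2),(3,3)$, and mass $1/6$ to each of $(1,4),(4,1)$.

The two mixtures give the same distribution to $a$, to $b$, and to $a+b$. In both, the conditional means of $a$ and $b$ given $a+b$ equal $(a+b)/2$. Every choice probability is a function of $a$, a function of $b$, or a function of $a+b$ multiplied by $1$, $a$ or $b$. So all choice probabilities agree.

Finally, the probability of $i\succ j\succ\text{others}$ is that of choosing $j$ from $\mathcal A\setminus i$ minus that of choosing $j$ from $\mathcal A$. ∎

## 5 Consistent Algorithms for Learning $k$-PL-$\Phi$

We use the moment estimator of [1] with all observable events. Let $p(\pi)$ list the probabilities of the partial orders, conditional on their structures, under a mixing distribution $\pi$. Let $\hat p$ list the empirical frequencies. For $\varepsilon>0$, let $\Pi_\varepsilon$ be the set of mixing distributions with at most $k$ atoms, all satisfying $\theta_i/\theta_{\mathcal A}\ge\varepsilon$ for every $i$. The estimator $\hat\pi$ minimizes $\|p(\pi)-\hat p\|_2$ over $\Pi_\varepsilon$.

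**Theorem 4.** *In the identifiable cases of Theorems 1 and 2, if the true $\pi^*$ lies in $\Pi_\varepsilon$, then $\hat\pi$ converges weakly to $\pi^*$ almost surely as the number of i.i.d. observations grows.*

*Proof.* The map $p$ is continuous and injective on the compact set $\Pi_\varepsilon$, so its inverse is continuous. By the law of large numbers, $\|p(\hat\pi)-p(\pi^*)\|_2\le2\|\hat p-p(\pi^*)\|_2\to0$. ∎

## 6 Conclusions and Future Work

The non-identifiability bounds of [1, 2] for ranked data are tight for every number of components, while choice data cannot identify six components. Two cases remain open: top-$(k-1)$ combined with $(k+1)$-way orders, and choice data for $k=3,4,5$. Sample complexity and efficient estimation at the threshold are also left for future work.

## Appendix A. Multipliers of Gain One

Safe moves of gain at least two allow Proposition 1 to be proved by induction. The lemmas here describe what happens when the gain is smaller.

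**Lemma 5.** *Let $K\subseteq\mathbb R^X$ have dimension $e\ge1$, and suppose that no nonzero element of $K$ is supported on a level set of $y$. Then $y$ has gain at least one. If the gain is one, then $K=\nu\langle1,y,\dots,y^{e-1}\rangle$ for some $\nu$.*

*Proof.* Multiplication by $y$ is diagonal and has no eigenvector in $K$. So no nonzero subspace of $K$ is invariant, which gives the first claim. The second is trivial for $e=1$. For $e>1$, the space $K_1=\{\mu\in K:y\mu\in K\}$ has dimension $e-1$, and $K_1\subsetneq K_1+yK_1\subseteq K$. Apply induction to $K_1$. ∎

For a real rational function $f$ of $t$, let $(f)_0$ and $(f)_\infty$ be its divisors of zeros and poles on the Riemann sphere. For an effective, conjugation-invariant divisor $Q$, the space $L(Q)=\{f:(f)_\infty\le Q\}$ has dimension $\deg Q+1$.

Suppose that $1\in F$ and $K=F^\perp=\nu\langle1,t,\dots,t^{e-1}\rangle$, where $e\ge2$, $t$ is injective on $X$, and $\nu$ vanishes nowhere. We then say that $F$ is in *rational position*, and identify $X$ with $t(X)$. By Lagrange interpolation, $F$ is a nowhere-zero multiple of the polynomials of degree less than $h$. Since $1\in F$, this means
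$$F=L(Q),\qquad\deg Q=h-1,$$
with $Q$ disjoint from $X$. Conversely, every such $L(Q)$ of codimension at least two is in rational position. In rational position, a nonzero function in $F$ has fewer than $h$ zeros, and the minimal supports of nonzero elements of $K$ are exactly the sets of $h+1$ points.

**Lemma 6.** *Let $F=L(Q)$ be in rational position, and let $G\subseteq\mathbb R^X$ be a space containing $1$.*

*(a) Let $f_1,\dots,f_r$ be rational functions with $\deg f_a\le e+\sum_{b<a}\deg f_b$ for every $a$. If $G\prod_a\langle1,f_a\rangle\subseteq F$ on $X$, then $D=\sum_a(f_a)_\infty$ satisfies $D\le Q$ and $G\subseteq L(Q-D)$.*

*(b) A nonconstant $y\in F$ of gain at most one has degree one.*

*(c) Let $S=\{c,i,j\}$, where $\alpha=v_i/v_c$ and $\beta=v_j/v_c$ have degree one and different poles. If $G\,V(S)\subseteq F$, then $G\subseteq L(Q-D)$ for some $0\le D\le Q$ with $\deg D\ge4$.*

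*Proof.* (a) First let $r=1$, and take $f\in G\subseteq L(Q)$. On $X$, the product $f_1f$ agrees with an element of $L(Q)$. The difference has $n$ zeros and at most $h-1+e<n$ poles, so it is zero. Thus both $f$ and $f_1f$ lie in $L(Q)$. Taking $f=1$ gives $D\le Q$, and general $f$ gives $G\subseteq L(Q-D)$. For larger $r$, apply this to $G\prod_{a\ge2}\langle1,f_a\rangle$, replace $Q$ by $Q-(f_1)_\infty$, and repeat.

(b) Level sets of $y$ have fewer than $h$ points, so Lemma 5 applies. It expresses $y$ as a quotient of two elements of $K$ with nowhere-zero denominator. Hence $y$ is rational of degree less than $e$. Apply (a) to $(K+yK)^\perp$, which has dimension $h-1$.

(c) Put $\sigma=1+\alpha+\beta$, which has degree two. By Lemma 1, $V(S)$ contains $\langle1,f_1\rangle\langle1,f_2\rangle$ for each of the pairs
$$(f_1,f_2)=\Big(\frac{\alpha}{\alpha+\beta},\frac1\sigma\Big),\quad\Big(\frac1{1+\alpha},\frac\beta\sigma\Big),\quad\Big(\frac1{1+\beta},\frac\alpha\sigma\Big).$$
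If $\alpha$ and $\beta$ have different zeros, the first pair has degrees $2,2$, and (a) applies. Otherwise every $f_2$ has polar divisor $(\sigma)_0$ and every $f_1$ has degree one. The poles of the $f_1$ lie where $\beta/\alpha=-1$, $\alpha=-1$ and $\beta=-1$, respectively, so they are not all equal. Apply (a) to each pair and take the pointwise maximum of the three divisors. ∎

**Lemma 7.** *A rooted frame with $d\ge2$, $\rho\ge d+1$ and $n\ge d+3$ satisfies $h\ge d+2$.*

*Proof.* Otherwise $h=d+1$ by Lemma 2, and any $h$ points are independent. So nonzero functions in $F$ have fewer than $h$ zeros, and the minimal supports in $K$ are exactly the sets of $h+1<n$ points.

Choose $i,j$ with $w,v_i,v_j$ linearly independent. A move lowers the rank by at most one, so either move leaves at least $d$ distinct points. By Lemma 2 and (1), both gains are at most one.

Lemma 5 now applies to $y_i$. All supports in $K$ are then unions of level sets, which forces $y_i$ to be injective. So $F$ is in rational position, and $z_i,z_j$ have degree one by Lemma 6(b). Their poles differ, since $1,z_i,z_j$ are independent. By Lemma 6(c), the space left after both moves has dimension at most $h-4$. But at least $d-1$ distinct points remain, so its dimension is at least $d-1=h-2$. ∎

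## Appendix B. Proof of Proposition 1

Take a counterexample to (a) or (b) of least depth. Then $h\le2d$ in (a), $h\le2d-2$ in (b), and $h\ge d+1$ by Lemma 2.

In (a) we have $d\ge2$, since $h=\rho$ when $d=1$. Lemma 3, applied to $h+1$ points of rank $\rho$, gives $\kappa\ge d$. In (b) we have $d\ge3$. Also $\kappa\ge1$ there, because $\kappa=0$ would give $h=d+1$ and contradict Lemma 7.

### B.1 Reduction to rational position

**Claim 1.** *Every safe move with a nonconstant multiplier satisfies the hypothesis of Lemma 5 and has gain one.*

*Proof.* Suppose that a level set $\{y_i=\gamma\}$ supports a nonzero element of $K$. By Lemma 2, the restriction of $F$ to this set has dimension at least $d+1$. The nonzero space $(y_i-\gamma)K$ annihilates $F_i$, so $F_i$ has dimension at least $d$ on the complement. Since $(y_i-\gamma)F_i\subseteq F$ vanishes on the level set, $h\ge(d+1)+d$, a contradiction.

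So the gain is at least one. By (1), a larger gain would give a counterexample of depth $d-1$. ∎

Fix such a move $i$, and put $t=z_i$. As $y_i$ has degree one in $t$, Lemma 5 gives $K=\nu\langle1,t,\dots,t^{e-1}\rangle$, where $\nu$ vanishes nowhere.

**Claim 2.** *The function $t$ is injective on $X$.*

*Proof.* Suppose that a level set $X_0=\{y_i=\gamma\}$ has at least two points. The space $(y_i-\gamma)K$ has dimension $e$, has full support on $X\setminus X_0$, and annihilates $F_i$. So the dimension of $F_i$ on $X\setminus X_0$ lies between $d$ and $h-|X_0|\le h-2$. It follows that $|X_0|\le d$ and, by minimality, that $X\setminus X_0$ has rank at most two.

Since $e\ge2$, the function $t$ is nonconstant on $X\setminus X_0$. So for each move $j\ne i$, some function $\ell=z_j-\alpha-\beta t$ vanishes outside $X_0$. Now $\nu\ell\in K+z_jK$. By (1), $\nu\ell$ times a positive function annihilates $F_j$.

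Move $j$ is injective on $X_0$. Indeed, it divides each remaining $z_a$ by $1-z_j$ in a top frame and by $1+z_j$ in a rooted frame, and the known value of $z_i$ recovers this factor. By Lemma 2, $X_0$ is independent for $F_j$. Hence $\ell=0$ for every $j$, which gives $\rho\le2$, a contradiction. ∎

Thus $F=L(Q)$ is in rational position. By Claim 1 and Lemma 6(b), every safe $z_j$ has degree at most one. There are two possibilities.

- **Several poles.** Two safe functions $z_i,z_j$ have different poles.
- **One pole.** All safe $v_j$ lie in the plane $w\langle1,t\rangle$. Since $\rho\ge3$, some move is unsafe. By (S), the safe $v_j$ are then all proportional. Their alternatives form a set $P$ with $|P|\ge\kappa$.

### B.2 Top frames

Minimality and a move of gain one give $h=2d$. So $\deg Q=2d-1$ and $|C|\ge2d+1$. In a top frame, an unsafe $v_a$ occurs in no linear relation.

**Case 1: several poles, and either $\rho\ge4$ or all moves are safe.** We first show that
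$$\dim F_a\ge2d-1\quad\text{for all }a\in C.\tag{2}$$
For safe $a$ this is minimality. Let $a$ be unsafe, and let $K'$ be the annihilator in the new frame, whose rank is at least three. The nonconstant ratio $v_i/v_j$ has degree at most two and survives the move. So the fibers of the move have at most two points, and $z_a$ separates them.

For $\mu\in K$, summing $\mu$ and $z_a\mu$ over fibers gives two elements of $K'$. Both vanish at a fiber exactly when $\mu$ vanishes on it. In particular, $K'$ has full support.

If (2) fails, minimality forces $\dim K'=1$. Then no nonzero $\mu\in K$ vanishes on a fiber. So $e=2$, and every fiber has two points. The new frame then has $n/2=d+1$ points, while Lemma 3 requires at least $3+(d-1)$. This proves (2).

By (1), (2) and Lemma 6(b), every $z_a$ has degree at most one. These functions lie in $L(Q)$, so $\sum_az_a=1$ identically. A sequence of deletions $a_1,\dots,a_d$ has multipliers
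$$f_r=\frac{z_{a_r}}{1-z_{a_1}-\dots-z_{a_{r-1}}}=\frac{z_{a_r}}{\prod_{b<r}(1-f_b)}.$$
They satisfy the degree condition of Lemma 6(a). Hence $\sum_r(f_r)_\infty\le Q$ for every sequence.

We now use positivity. Let $\psi=\max_{|B|=d-1}z_B$, which is less than $1$ on $X$. Move along the real projective line from a point of $X$, in either direction. At the first pole, some $z_a$ tends to $+\infty$. So does $\psi$, since the average of $z_B$ over $B\ni a$ is $z_a+\frac{d-2}{|C|-1}(1-z_a)$. Therefore each direction has a first point $\tau$, before any pole, with $\psi(\tau)=1$.

Let $B$ attain the maximum at $\tau$. The values $z_a(\tau)$ with $a\notin B$ sum to zero. They cannot all vanish for both directions, because $2(|C|-d+1)>|C|$ and each $z_a$ has at most one zero. So we may choose $\tau$, $B$ and $a\notin B$ with $z_a(\tau)<0$. Another value outside $B$ is then positive, and hence so are all values in $B$. It follows that $z_{B'}(\tau)<1$ whenever $a\in B'$ and $|B'|\le d-1$.

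Deleting $B$ and then $a$ shows that $\tau$ belongs to $Q$. On the other hand, $F_a$ is spanned by the products $f_2\cdots f_d$ for sequences that start with $a$, and these have no pole at $\tau$. Hence $F_a\subseteq L(Q-(z_a)_\infty-[\tau])$. This space has dimension $2d-2$, contradicting (2).

**Case 2: all other top frames.** There are two configurations.

(i) There is one pole. Then $|P|\ge\kappa\ge d$, the set $Y=C\setminus P$ has at least two elements, and $v_P$ and the $v_j$ with $j\in Y$ are linearly independent.

(ii) There are several poles, $\rho=3$, and some $c$ is unsafe. Then $c$ is the only unsafe move. Every safe $z_a$ lies in $\langle z_i,z_j\rangle$ and has degree at most one, so it is a multiple of $z_i$ or $z_j$. Thus $C=P\cup P'\cup\{c\}$, where $P$ and $P'$ are classes of proportional alternatives. Take $|P|\ge|P'|$, so that $|P|\ge d$, and put $Y=C\setminus P$.

In both configurations, scale the points so that the $v_p$ with $p\in P$ are constant. Then $v_Y$ has degree one, and we take it as the new parameter $t$. Fix an order of $P$. Let $W_r$ be the weight of $P$ after its first $r$ elements are deleted, so that $W_0>\dots>W_{d-1}>0$. Each $1/(t+W_r)$ lies in $F$, so $Q$ contains $-W_0,\dots,-W_{d-1}$.

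For $j\in Y$ put $\eta_j=t-v_j$, which is nonconstant. Deleting $d-1$ elements of $P$ and using Lemma 6(a) gives $U/(t+W_{d-1})\subseteq L(Q')$ with $\deg Q'=d$. So $\eta_j$ is rational of some degree $\delta_j\le d$, and linear relations on $X$ among $1$, $t$ and the $\eta_j$ hold identically.

Now delete $a$ elements of $P$, then $j$, then $d-1-a$ further elements of $P$. If $\max(0,\delta_j-2)\le a\le d-1$, then Lemma 6(a) applies to the multipliers in the order written here:
$$\sum_{r<a}[-W_r]+\sum_{r=a}^{d-2}(\eta_j+W_r)_0+\Big(\frac{v_j}{t+W_a}\Big)_\infty\le Q.\tag{3}$$
Indeed, $\delta_j\le e+a$, and the last function has degree between $\delta_j-1$ and $\delta_j+1\le e+d-1$.

For $\delta_j\ge2$, take $a=\delta_j-2$ and compare degrees:
$$\delta_j(d+3-\delta_j)-3\le2d-1.$$
If $3\le\delta_j\le d$, the left side is at least $3d-3\ge2d$. So $\delta_j\le2$. If $\delta_j=2$, then equality holds. In that case $z_j$ has degree one, and its pole $q$ satisfies
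$$Q=[q]+\sum_{r=0}^{d-2}(\eta_j+W_r)_0 .\tag{4}$$
Here $q\ne-W_0$, since otherwise $v_j$ would be affine in $t$.

We next bring (i) into the shape of (ii). The functions $1$ and $\eta_j$, $j\in Y$, are linearly independent, and $\sum_j\eta_j=(|Y|-1)t$. If every $\eta_j$ had degree one, their poles would be distinct and the sum would have at least two poles. So $\delta_s=2$ for some $s\in Y$. Let $q$ be the pole of $z_s$.

Since $z_C=1$, some other $z_c$ with $c\in Y$ has a pole at $q$. We have $(z_c)_\infty\le[q]+[-W_0]$. For $\delta_c=2$ this holds because $z_c$ has degree one, and for $\delta_c=1$ because $1-z_c=(\eta_c+W_0)/(t+W_0)$. Hence $z_c\in\langle1,z_s,z_P\rangle$, that is, $v_c\in\langle v_C,v_s,v_P\rangle$. Linear independence forces $Y=\{s,c\}$. Put $P'=\{s\}$.

In both configurations we now have $C=P\cup P'\cup\{c\}$, where $z_{P'}$ has degree one and a pole $q\ne-W_0$. So $z_c$ has degree two, and therefore $\eta_c=v_{P'}$ has degree one. Fix $s\in P'$. Then $v_s=z_s(t+W_0)$ has degree one, so $q$ is finite and is its pole. Thus $\delta_s=2$, and (4) holds for $j=s$. Comparing (3) with (4) gives
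$$\Big(\frac{v_s}{t+W_a}\Big)_\infty\le[q]+\sum_{r<a}(\eta_s+W_r)_0\qquad(0\le a\le d-1).$$

The right side contains $q$ only once, so $q\ne-W_a$. At $t=-W_a$, either $v_s=0$, or $\eta_s=-W_r$ for some $r<a$. In the second case $v_s=W_r-W_a>0$. So $Q$ contains:

- the $d$ points $-W_a$, where $v_s\ge0$;
- the point $q$, where $v_s$ has a pole;
- by (3) for $j=c$, the $d-1$ zeros of $v_{P'}+W_r$ with $r\le d-2$, where $v_s<0$.

These are $2d$ distinct points, but $\deg Q=2d-1$. This proves (a).

### B.3 Rooted frames

Put $g=h-d$. Then $1\le g\le d-2$ and $\kappa\ge\max(1,g-1)$.

**Claim 3.** *There is no triple $S=\{c,i,j\}$ containing the root such that $v_i/v_c$ and $v_j/v_c$ have degree one and different poles, and at least $\kappa-1$ alternatives outside $S$ are proportional to $v_c$.*

*Proof.* Let $g'=\max(g,2)$. Merge $S$, and then merge $g'-2$ of the proportional alternatives into the root. The multipliers of the latter moves have degree two, because $(v_i+v_j)/v_c$ does. The resulting frame has depth $d^*=d-g'$. By Lemma 6(c) and (a), its space, pulled back to $X$, lies in some $L(Q^*)$ of dimension $h^*\le h-2g'\le d^*$.

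If $\kappa\le g$, then $\rho=|C|-\kappa\ge d+1$. So at least $d^*+1$ distinct points remain, contradicting Lemma 2.

If $\kappa>g$, an alternative proportional to $v_c$ remains. Its ratio to the root has degree two, so the fibers have at most two points. Choose $h^*+1$ points that meet some fiber exactly once. They are the support of an element of $L(Q^*)^\perp$. Summing this element over fibers gives a nonzero dependence among at most $d^*+1$ points, again contradicting Lemma 2. ∎

**Case 1: several poles.** Suppose that two safe moves with different poles have independent $\epsilon_i,\epsilon_j$. Making both preserves $U$ and, by Lemma 6(c), lowers $h$ by at least four. This gives a counterexample of depth $d-2$.

Otherwise the $\epsilon_a$ with $z_a$ nonconstant span a single line in $\Lambda^*$. So at least $\kappa-1$ of the $z_a$ are constant. This contradicts Claim 3 with $c=*$.

**Case 2: one pole.** Scale the points so that the $v_p$ with $p\in P$ are constant. Then $v_*$ has degree one. Choose $j$ with $1,v_*,v_j$ linearly independent. If $v_j$ had degree one, Claim 3 would fail for $\{p,*,j\}$ with $c=p$. So $v_j$ does not agree on $X$ with a function of degree one.

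Treat $j$ as a second root. The *two-root space* of depth $b$ is the sum of $V(S)$ over sets of size $b+1$ containing both roots. By the last paragraph of the proof of Lemma 2, any $b$ points are independent for it. So are any $b+1$ points on which the ratio of the two roots is nonconstant. At depth $d$, this space is contained in $F$.

We will merge $\min(g,\kappa)$ elements of $P$, each into one of the two roots. Such merges preserve $U$. If $|P|>\kappa$, this is because an element of $P$ remains. If $|P|=\kappa$, the $\epsilon_p$ form a basis of $\Lambda^*$, and the dual basis gives relations $v_p+\lambda_*v_C=0$. Then the total weight $v_C$, which merges do not change, is constant. In either case the constants stay in the span, and hence so do the original $v_*$ and $v_j$.

Each merge can be chosen to lower the dimension of the two-root space by at least two. To see this, let the current depth be $b$, so that inductively the dimension is at most $2b-2$. The two available multipliers are fractional linear functions of the original $v_*$ and $v_j$. Both satisfy the hypothesis of Lemma 5, since otherwise the argument of Claim 1 would give dimension at least $b+(b-1)$. If the first has gain one, then the current space is in rational position with parameter $t$. By Lemma 6(b), the second then has gain at least two.

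If $\kappa\ge g$, we reach depth $d-g$ and dimension at most $h-2g=d-g$. But the ratio of the roots is nonconstant, so the dimension is at least $d-g+1$, a contradiction.

The remaining possibility is $\kappa=g-1$, where $g\ge2$. We reach depth $b=d-g+1\ge3$ and dimension at most $b+1$, and the remaining alternatives are linearly independent. Now merge the two roots. If this multiplier had gain zero, the annihilator would split over its level sets. There are at least two of these, and by full support each would carry a dependence. That would force dimension at least $2b>b+1$.

So the gain is positive, and we obtain a rooted frame of depth $d'=d-g\ge2$ and dimension at most $d'+1$. Its rank is $|C|-g\ge d+1\ge d'+3$, so it has at least $d'+3$ points. This contradicts Lemma 7 and proves (b). ∎
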